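# Maximum Weight Matching in General Graphs with Real Weights in Subcubic Expected Time

Claude

*Autonomous unpublished manuscript*

**Abstract—** Bayati, Shah and Sharma reduced the cost of the max-product algorithm for bipartite Maximum Weight Matching (MWM) to $O(n^3)$, assuming a unique optimum and a fixed ratio of largest weight to optimality gap. They also showed that min-sum messages can act as auction prices. For general graphs with arbitrary real weights, $O(n^3)$ has been the best bound in terms of $n$ since the 1970s.

We give a randomized algorithm that finds an MWM of any $n$-vertex graph with real weights in $O(n^{8/3}\log^4 n)$ expected operations, counting real arithmetic at unit cost. Its output is always correct. The algorithm is centralized and uses exact min-sum beliefs as prices. It rests on an equivalence: if the optimal vertex-deleted matchings of a factor-critical graph are unique, they survive a change of weights exactly when one associated minimum spanning tree does. We also disprove the conjecture that the min-sum auction of Bayati, Shah and Sharma terminates whenever the MWM is unique.

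## I. INTRODUCTION

Bayati, Shah and Sharma [1] sought a belief-based matching algorithm as fast as the classical ones, and suggested that the link between beliefs and dual prices should reach beyond bipartite matching. We use that link to go below the classical cubic bound on general graphs. This section sets up the problem, defines the prices and reviews earlier results.

### A. MAXIMUM WEIGHT MATCHING

The input is a simple undirected graph with $n$ vertices, $m$ edges and weights $w_e\in\mathbb R$. An MWM is a matching of largest total weight.

One *operation* is an addition, subtraction or comparison of reals, a multiplication or division of a real by an $O(\log n)$-bit integer, or an instruction on $O(\log n)$-bit words, including drawing a random word. Reals are never rounded.

We work with a symmetric form of the problem. Let $G=(V,E)$ have an odd number $N\ge3$ of vertices and costs $c\in\mathbb R^E$. A *$v$-matching* is a perfect matching of $G-v$. The graph is *factor-critical* if it has a $v$-matching for every $v$. Such a graph is connected, and any graph with a spanning odd cycle is factor-critical.

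A *family* consists of one $v$-matching $M_v$ for each $v$. It is *optimal* if each $M_v$ has minimum cost, and *strictly optimal* if each is the unique minimizer.

**Claim 1:** Finding an MWM, or a maximum weight perfect matching when one exists, reduces in $O(n^2)$ operations to finding an optimal family in the complete graph $K_N$, with $N\le n+2$.

*Proof:* Pad the vertex set to even size and add one more vertex $v_0$. For an MWM, put $c_e=-\max(w_e,0)$ on input edges and $c_e=0$ elsewhere, and keep the edges of $M_{v_0}$ of negative cost. For a perfect matching, put $c_e=-w_e$ on input edges and $c_e=1+n\max_f|w_f|$ elsewhere, and return $M_{v_0}$. ∎

### B. BELIEFS AS PRICES

We identify edge sets with their indicator vectors. Given a family, define the *price* $p_v=c(M_v)$. For an edge $e=uv$, define a vector $\gamma_e$ and a *score* $g(e)$ by

$$\gamma_e=\{e\}+M_u+M_v,\qquad g(e)=c\cdot\gamma_e=c_e+p_u+p_v.\tag{1}$$

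For an optimal family, $p_v$ is the exact min-sum belief (min-marginal) of the event that $v$ is the one vertex left unmatched. Every $v$-matching $M$ satisfies

$$g(M)=c(M)-p_v+\sum_u p_u.\tag{2}$$

For $e=uv$, the symmetric difference $M_u\oplus M_v$ consists of an even path from $u$ to $v$ and possibly some cycles. The path and $e$ form an odd cycle, which we call $O_e$.

**Claim 2:** For each edge $f=xy$ of $O_e$, we can find in $O(N)$ operations an $x$-matching $M'_x$ and a $y$-matching $M'_y$ with $\{f\}+M'_x+M'_y=\gamma_e$.

*Proof:* The edge $f$ and the perfect matchings of the paths $O_e-x$ and $O_e-y$ partition the edges of $O_e$. Extend the first matching by the edges of $M_u$ off the cycle, and the second by those of $M_v$. ∎

Write MST for minimum spanning tree. Call a spanning tree $T$ *odd* if, for every $t$, each component of $(V,\{e\in T:g(e)\le t\})$ has an odd number of vertices.

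**Claim 3:** If an MST $T$ for $g$ is odd and $g(T)=2\sum_u p_u$, then the family is optimal.

*Proof:* Every edge of score at most $t$ lies inside one of the components just described. A component $K$ contains $|K|-1$ such tree edges, and at most $(|K|-1)/2$ edges of any matching. A $v$-matching $M$ has $|T|/2$ edges in all. So, for every $t$, it has at least half as many edges of score above $t$ as $T$ has. Integrating over $t$ gives $g(M)\ge g(T)/2=\sum_u p_u$. By (2), $c(M)\ge p_v$. ∎

### C. PREVIOUS WORK

The simplified min-sum algorithm of [1] takes $O(n^3w^*/\epsilon)$ operations on bipartite graphs. Here $w^*$ is the largest absolute weight and $\epsilon>0$ is the gap between the two best matchings. Max-product cannot avoid a dependence on $w^*/\epsilon$ [2]. On general graphs its convergence also requires a tight linear relaxation [3], [4].

Edmonds' algorithm [5] has none of these restrictions. Gabow [6] and Lawler [7] implemented it in $O(n^3)$ operations, and Gabow [8] later obtained $O(n(m+n\log n))$. We use the following form of that result.

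**Theorem 1 ([5], [8]; see also [9], [10]):** In a factor-critical graph with $N$ vertices, $m$ edges and real costs, an optimal family can be listed in $O(N(m+N\log N))$ operations.

One run suffices. On such a graph the last search of Edmonds' perfect matching algorithm contracts all vertices into one blossom, and expanding it with base $v$ gives an optimal $M_v$.

For integer weights of magnitude at most $W$, scaling takes $O(m\sqrt n\log(nW))$ time [11], improving on [10], and algebraic methods take $\tilde O(Wn^\omega)$ [12]. An almost-linear algorithm for unweighted matching has been announced [13]. With real weights, the classical bound for directed shortest paths has been broken [14], [15]. We know of no earlier $O(n^{3-\eta})$ bound, for a constant $\eta>0$, for real-weighted matching in general graphs.

We borrow several ideas.

- Gabow [9] used vertex-deleted optima as dual variables. Cygan, Gabow and Sankowski [12] recovered blossoms by thresholding the scores (1). Claim 3 and Lemmas 1 and 2 are versions of this structure, proved here in the form we need.
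- The reweighting in Section IV is Clarkson's [16]. Assadi [17] used it to approximate matchings in few rounds.
- Karp and Orlin [18] bounded the work of parametric shortest paths through small integer slopes.
- The spanning tree data structure is sparsification [19], applied to moving weights as in [20], [21].
- Lemma 6 is an isolation argument in the style of [22].

### D. ORGANIZATION AND RESULTS

Section II proves that a strictly optimal family stays optimal under new costs exactly when one MST stays minimum (Theorem 2). Section III uses this to follow an optimal family while a toll on a set of edges falls. If no tie is degenerate and each final matching has at most $k$ tolled edges, this takes $O((k+1)N^2\log^4N)$ operations (Theorem 3).

Section IV finds a starting point with $k=O(N^{2/3})$ and removes degeneracy. This gives the main result, an MWM for arbitrary real weights in $O(n^{8/3}\log^4n)$ expected operations (Theorem 4). Section V shows that the min-sum auction of [1] can run forever although the MWM is unique (Theorem 5). Section VI concludes.

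## II. BELIEFS AND MINIMUM SPANNING TREES

Throughout this section $G$ is factor-critical. Put two edges $e,f$ in the same *class* if $\gamma_e=\gamma_f$. Edges of one class have equal scores under every cost vector. Let $B=\bigcup_vM_v$.

**Lemma 1:** Let the family be strictly optimal, and list the classes in any order of nondecreasing score.

(a) Every edge of $O_e$ either has smaller score than $e$ or lies in the class of $e$.

(b) If $L$ is the union of an initial segment of the list, all components of $(V,L)$ have odd size. When they are contracted, the next class becomes a single loop or a simple odd cycle of length at least three.

(c) Every $M_v$ has exactly $(|C|-1)/2$ edges in each class $C$. The set $B$ is the union of the classes with more than one edge, and $|B|\le3(N-1)/2$.

(d) Every MST for $g$ omits exactly one edge of each class $C$. The fundamental cycle of that edge contains $C$.

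*Proof:* First, $M_u\oplus M_v$ contains no cycle. Switching along one would change $c(M_u)$ and $c(M_v)$ by opposite amounts, contradicting strict optimality. So $M_u\oplus M_v$ is a single path, and $O_e$ is the set where $\gamma_e$ equals one. In particular $O_e$ contains the class of $e$.

(a) For $f=xy\in O_e$, Claim 2 gives
$$g(f)\le c_f+c(M'_x)+c(M'_y)=g(e).$$
Equality forces $M'_x=M_x$ and $M'_y=M_y$, and hence $\gamma_f=\gamma_e$.

(b) Let $K$ be a component of $(V,L)$, with edge set $L_K$. By (a), $O_e\subseteq L_K$ for every $e\in L_K$. Following a path in $K$ shows that $M_u\oplus M_v\subseteq L_K$ for all $u,v\in K$.

Thus $R=M_u\setminus L_K$ is the same for all $u\in K$. Since $M_u$ misses $u$, the set $R$ covers no vertex of $K$. Therefore $M_u=R\cup A_u$, where $A_u\subseteq L_K$ is a perfect matching of $K-u$. So $|K|$ is odd.

Now let $z\notin K$ and $u\in K$. Follow the path $M_z\oplus M_u$ from $z$ to its first vertex $b$ in $K$. This segment alternates between $R$ and $M_z$, so it is also a path from $z$ to $b$ in $M_z\oplus M_b$. It is therefore all of $M_z\oplus M_b$, and $M_z\supseteq A_b$. We have shown:

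> $(*)$ Every $M_z$ has $(|K|-1)/2$ edges in $L_K$. It has one edge leaving $K$ if $z\notin K$, and none if $z\in K$.

Let $C$ be the next class. If some $e\in C$ has both ends in one component, then $O_e-e\subseteq L$, so $C=\{e\}$.

Otherwise take any $e=uv\in C$. By (a), $O_e$ consists of $C$ and edges of $L$. Since $O_e\subseteq\{e\}\cup M_u\cup M_v$, statement $(*)$ shows that at most two edges of $O_e$ leave any component. Contraction therefore turns $O_e$ into a simple cycle with edge set $C$. This cycle merges $|C|$ odd components into a component of the next initial segment, which is again odd. Hence $|C|$ is odd.

(c) By (b), adding $C$ raises the graphic rank of $L$ by $|C|-1$. By $(*)$, $|M_v\cap L|$ is always half this rank. This proves the first assertion, and also

$$\sum_C(|C|-1)=N-1.\tag{3}$$

Singleton classes thus avoid $B$. If $e\ne f$ share a class, then $f\in O_e-e\subseteq B$. The bound on $|B|$ follows from (3), because $|C|\le\frac32(|C|-1)$ when $|C|\ge3$.

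(d) Choose the list so that $C$ comes first among the classes of its score. An MST spans each component formed by the edges of smaller score, so by (b) it cannot contain all of $C$. By (3) it omits exactly one edge of every class. Finally, $C$ and tree paths inside those components form a cycle whose only non-tree edge is the omitted one. ∎

By (b), the two best edges at every vertex have equal scores. This resembles the indifference between best and second best that a bid with zero increment creates in [1].

**Lemma 2:** Let the costs be arbitrary, with ties allowed, and let $T$ be any MST for the scores of a family. The family is optimal if and only if $T$ is odd and $g(T)=2\sum_up_u$. Moreover, some optimal family uses at most $3N/2$ distinct edges.

*Proof:* Sufficiency is Claim 3. For a strictly optimal family, $T$ is odd by Lemma 1(b). Parts (c) and (d), together with (2), give $g(T)=2g(M_v)=2\sum_up_u$.

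In general, perturb the costs arbitrarily little so that all optima are unique. The optimal prices, the scores and the MST weight vary continuously, so the identity passes to the limit. If $t$ is not a score, a small perturbation does not change the graph $\{e:g(e)\le t\}$, so its components are odd. Every threshold graph occurs for such a $t$. For a small perturbation the perturbed optima are also optimal for the original costs, and Lemma 1(c) bounds their union. ∎

Now keep the family fixed and change the costs to $c'$, so that the scores become $g'(e)=c'\cdot\gamma_e$. Call a non-tree edge *improving* if some edge on its tree path has larger $g'$. A spanning tree is an MST for $g'$ exactly when no edge is improving.

**Theorem 2:** Let the family be strictly optimal for $c$, and let $T$ be an MST for $g$. For every $c'\in\mathbb R^E$, the family is optimal for $c'$ if and only if $T$ is an MST for $g'$.

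Moreover, let $e$ be an improving edge such that no improving edge of $B$ has smaller $g$. Then $O_e$ contains an edge $f=xy$ with $g'(f)>g'(e)$. For any such $f$, the matchings of Claim 2 satisfy $c'(M'_x)<c'(M_x)$ or $c'(M'_y)<c'(M_y)$.

*Proof:* Suppose $T$ is an MST for $g'$, and fix a threshold $t$. Consider a class $C$ whose common $g'$-score is at most $t$. The whole fundamental cycle of its omitted edge has $g'\le t$. By Lemma 1(d), the $|C|-1$ tree edges of $C$ therefore lie in one component of $\{e\in T:g'(e)\le t\}$.

Since $|C|-1$ is even, every component has an even number of edges. So $T$ is odd for $g'$. Lemma 1(c),(d) and (2) give
$$g'(T)=2g'(M_v)=2\sum_uc'(M_u).$$
By Claim 3 the family is optimal for $c'$.

If $T$ is not an MST for $g'$, an edge $e$ as in the statement exists. Let $f\in O_e-e$, so that $f\in B$. If $f$ is in the class of $e$, then $f\in T$ by Lemma 1(d). Otherwise $g(f)<g(e)$ by Lemma 1(a), so $f$ is not improving. In both cases the ends of $f$ are joined by a tree path on which $g'\le g'(f)$.

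If every such $f$ had $g'(f)\le g'(e)$, the ends of $e$ would be joined by tree edges with $g'\le g'(e)$. This is impossible, since $e$ is improving. So some $f=xy$ has $g'(f)>g'(e)$. By Claim 2 this inequality reads
$$c'(M_x)+c'(M_y)>c'(M'_x)+c'(M'_y).\qquad∎$$

## III. THE DESCENDING TOLL ALGORITHM FOR $K_N$

We first describe the algorithm, then prove it correct and count its operations.

Fix a set $D$ of *tolled* edges of $K_N$, and let $c_\lambda=c+\lambda\mathbf 1_D$. The input is a family that is optimal for all large $\lambda$, together with a target $\lambda_0$. A statement holds *at $\lambda^+$* or *at $\lambda^-$* if it holds at $\lambda+\delta$ or at $\lambda-\delta$, respectively, for all small $\delta>0$. Linear functions are compared there by value and then by slope.

Call $(c,D)$ *nondegenerate* if, at every $\lambda$ where ties occur, there is a vector $\zeta$ with $\zeta\cdot\mathbf 1_D>0$ such that, for every $v$, any two distinct optimal $v$-matchings differ by $\pm\zeta$.

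We store each $M_v$ as an array of mates and its price as a linear function of $\lambda$. We also store the set $B$ and, for each edge, the number of matchings that use it. Each score is then a linear function available in constant time. Ties between scores are broken by a fixed order on the edges.

Number the vertices. For each unordered pair $I,J$ of dyadic intervals of the same length $s$, possibly equal, a *block of size $s$* consists of the edges with one end in $I$ and the other in $J$. Its vertices are those of $I\cup J$. A block with $s>1$ is the union of at most four child blocks, and the root block is $K_N$.

Each block stores its minimum spanning forest. This is also the minimum spanning forest of the union of its children's forests, a graph with $O(s)$ edges. To *refresh* a block at $\lambda$, compute this forest at $\lambda^-$ and compute its *expiry*. The expiry is the left endpoint of the interval of tolls on which the forest is minimum in that union, under the stored linear scores. Blocks of size one never expire.

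**Descending Toll Algorithm**

(1) Refresh all blocks, from the leaves upward, using the order of the scores for large $\lambda$.

(2) Let $\lambda$ be the largest expiry. If $\lambda\le\lambda_0$, output the stored family and stop.

(3) Let $T$ be the root tree. From the leaves upward, refresh each block that expires at $\lambda$ or has a child whose forest has just changed. Let $T'$ be the new root tree.

(4) If $T'\ne T$, update the family as in Lemma 3. Then refresh, from the leaves upward, every block containing a vertex whose matching changed.

(5) Return to (2).

**Lemma 3:** Let $(c,D)$ be nondegenerate. Suppose that at $\lambda^+$ the stored family is strictly optimal and $T$ is an MST, while at $\lambda^-$ a given spanning tree $T'$ has smaller score than $T$. Then the strictly optimal family at $\lambda^-$ differs from the stored one on a nonempty set $S$ of vertices. Each changed matching has more tolled edges than before. The update takes $O(N\log N+N|S|)$ operations.

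*Proof:* *Finding one exchange.* Apply Theorem 2, with the costs at $\lambda^+$ as $c$ and those at $\lambda^-$ as $c'$. Some edge of $T'$ is improving. Test the $O(N)$ edges of $B\cup T'$ by path-maximum queries on $T$, and choose an improving edge $e$ of least score at $\lambda^+$. This takes $O(N\log N)$ operations.

In $O(N)$ more operations, Theorem 2 and Claim 2 give a vertex $x$ and an $x$-matching $M'_x$ that is cheaper than $M_x$ at $\lambda^-$. Since $M_x$ is optimal at $\lambda^+$, both are optimal at $\lambda$, and $M'_x$ has more tolled edges. Thus $\zeta=M'_x-M_x$. Put $Z=M_x\setminus M'_x$.

By nondegeneracy, the only other possible optimal $v$-matchings at $\lambda$ are $M_v\pm\zeta$. The minus sign is excluded, because that matching would be cheaper than $M_v$ at $\lambda^+$. The vector $M_v+\zeta$ is a $v$-matching exactly when $Z\subseteq M_v$, and it is then the unique optimum at $\lambda^-$. Hence
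$$S=\{v:h(v)=h(x)\},\qquad\text{where } h(v)=|M_v\cap Z|.$$

*Finding $S$.* Sort $B$ by score at $\lambda^+$. For each score value in turn, contract the edges of smaller score. By Lemma 1(b), the edges of $B$ with the current value form edge-disjoint cycles, one per class, and each class adds exactly one dimension to the cycle space. These are therefore the only simple cycles, and a depth-first search lists them.

Add the classes in order, maintaining $h$ up to an additive constant on each component. Suppose the next class passes through components $K_1,\dots,K_\ell$ along edges $e_i=b_ia_{i+1}$, where $a_i,b_i\in K_i$ and indices are taken modulo $\ell$. The number
$$\mathbf 1_Z\cdot\gamma_{e_i}=\mathbf 1_Z(e_i)+h(b_i)+h(a_{i+1})$$
does not depend on $i$. Consequently

$$h(a_{i+1})-h(b_{i-1})=\mathbf 1_Z(e_{i-1})-\mathbf 1_Z(e_i)+h(a_i)-h(b_i).\tag{4}$$

The right side is known, so (4) aligns the constants of $K_{i-1}$ and $K_{i+1}$. Since $\ell$ is odd, steps of two reach all the components. Merge them by relabeling all but a largest one. Each vertex is relabeled $O(\log N)$ times, so $S$ is found in $O(N\log N)$ operations.

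Finally, add $\zeta$ to $M_v$ for each $v\in S$, and update the prices, the edge counts and $B$. This takes $O(N|S|)$ operations. ∎

**Lemma 4:** If $(c,D)$ is nondegenerate, the stored family is strictly optimal at $\lambda^-$ after each pass through steps (2)–(4). The output is optimal at $\lambda_0$.

*Proof:* Between consecutive processed tolls, induction from the leaves shows that each stored forest is minimum in its whole block.

Two scores that tie at $\lambda^-$ are identical linear functions, so their tie was broken in the same way at $\lambda^+$. Hence a forest changes in step (3) only if its total score is no longer minimum at $\lambda^-$.

By nondegeneracy, tied optimal matchings have different slopes. So a family that is optimal on an interval is strictly optimal in its interior. In particular, the input family is strictly optimal for large $\lambda$.

By Theorem 2, the stored family stays optimal as long as the root tree stays minimum. When step (3) changes the root tree, the hypotheses of Lemma 3 hold. Step (4) then restores strict optimality at $\lambda^-$ and restores all the forests. At termination no expiry exceeds $\lambda_0$, so the root tree is minimum at $\lambda_0$, and Theorem 2 applies once more. ∎

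### A. COMPLEXITY OF THE DESCENDING TOLL ALGORITHM

Suppose that for every $v$, some $v$-matching optimal at $\lambda_0$ has at most $k$ tolled edges. The optimal price of $v$ is a minimum of linear functions of $\lambda$, so it is concave. On $(\lambda_0,\infty)$ its slopes are therefore integers in $[0,k]$. By Lemma 3, each $M_v$ changes at most $k$ times, and all family updates together cost $O(kN^2\log N)$.

Next we count the refreshes of one block of size $s$. There are at most $2sk$ tolls at which a vertex of the block changes its matching. This bounds its refreshes in step (4).

Let $F(\lambda)$ be the score of the block's minimum spanning forest under the optimal prices. It is a minimum of sums of concave functions, so it is concave. Its slopes on $(\lambda_0,\infty)$ are integers in $[0,2s(2k+1)]$, so it has $O(s(k+1))$ breakpoints there.

Suppose the forest changes in step (3) at a toll where no vertex of the block changes its matching. The stored scores of the block are then correct on both sides of that toll, and the old forest is minimum on the right but not on the left. That toll is thus a breakpoint of $F$.

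So the forest changes $O(s(k+1))$ times in step (3). Every refresh in that step comes with a change of the block's own forest or of a child's. The block is therefore refreshed $O(s(k+1))$ times in all.

One refresh costs $O(s\log^3N)$. Kruskal's algorithm gives the forest. For the expiry, take a heavy-path decomposition [23], split each heavy path dyadically, and store the upper envelope of the scores on each piece. The pieces have total size $O(s\log N)$, and each forest path is a union of $O(\log^2N)$ of them. For a non-forest edge and a piece of its path, the tolls at which the edge's score is at least the convex envelope form an interval containing $\lambda^-$. Binary search finds its left endpoint. The expiry is the largest such endpoint, and expiries are kept in a heap.

There are $O((N/s)^2)$ blocks of size $s$, so each of the $O(\log N)$ sizes contributes
$$O\big((N/s)^2\cdot s(k+1)\cdot s\log^3N\big)=O\big((k+1)N^2\log^3N\big).$$
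We have proved the following.

**Theorem 3:** Let $(c,D)$ be nondegenerate, and suppose that for every $v$ some $v$-matching optimal at $\lambda_0$ has at most $k$ edges in $D$. Given a family optimal for all large $\lambda$, the Descending Toll Algorithm finds a family optimal at $\lambda_0$ in $O((k+1)N^2\log^4N)$ operations.

## IV. SAMPLING AND THE SUBCUBIC ALGORITHM

We need a set $D$ such that the optimum without $D$ is known, while the true optimum uses few edges of $D$. We obtain it by solving sparse subgraphs. In this section $E$ is the edge set of $K_N$, and
$$r=\lceil N^{1/3}\rceil,\qquad \ell=\lceil2\log_2N\rceil,\qquad Q=N^{10}.$$

**Subcubic Matching Algorithm**

(1) Give every edge importance $q_e=1$, and fix a Hamiltonian cycle.

(2) For $t=1,\dots,r\ell$:

- Draw $\lceil6Nr\ln N\rceil$ edges independently, with probabilities proportional to $q$. Add the fixed cycle to obtain a graph $H_t$.
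- Find an optimal family of $H_t$ by Theorem 1. Use its prices to score all of $E$, and find an MST $T_t$ of $H_t$.
- Let $D_t$ consist of the edges whose score is smaller than that of some edge on their path in $T_t$.
- If $q(D_t)>q(E)/r$, redo this round. Otherwise double $q_e$ for all $e\in D_t$.

(3) Choose $t$ uniformly, and put $H=H_t$ and $D=D_t$. Draw independent integers $\rho_e$, uniform in $[1,Q]$ for $e\in H$ and uniform in $[NQ+1,NQ+Q]$ otherwise. Put $\tilde c=c+\theta\rho$, where $\theta>0$ is infinitesimal.

(4) Find an optimal family of $H$ for $\tilde c$. Starting from it, run the Descending Toll Algorithm on $(\tilde c,D)$ with $\lambda_0=\theta N^2Q$. Abort if a step cannot be carried out or if the bound of Theorem 3 for $k=20N/r$ is exceeded.

(5) If the run produced a family that passes the test of Lemma 2 for the original costs $c$, output it. Otherwise return to (3).

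Numbers $a+\theta b$ are stored as pairs and compared lexicographically. Given the outcome of step (2), there are finitely many possible runs of step (4), each of bounded length. In the analysis we may therefore treat $\theta$ as one sufficiently small positive real, independent of the choices in step (3).

**Lemma 5:**

(a) The set $D_t$ is disjoint from $H_t$. No $v$-matching avoiding $D_t$ is cheaper, under $c$, than the best $v$-matching of $H_t$.

(b) Each attempt at a round is rejected with probability at most $N^{-N}$.

(c) Every edge belongs to at most a $3/r$ fraction of the sets $D_1,\dots,D_{r\ell}$.

*Proof:* (a) Disjointness holds because $T_t$ is an MST of $H_t$. By the definition of $D_t$, it is also an MST of $K_N-D_t$. Lemma 2, applied in $H_t$, gives the hypotheses of Claim 3 in this larger graph.

(b) The set $D_t$ is determined by $T_t$ and the prices. By Lemma 2, the prices are the optimal prices of some subgraph with at most $3N/2$ edges. So $D_t$ belongs to a fixed collection of at most $N^{2N}\cdot N^{3N}$ sets. A set with more than a $1/r$ fraction of the importance is missed by all draws with probability at most $N^{-6N}$. The draws always miss $D_t$, by (a). A union bound finishes the proof.

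(c) The total importance starts below $2^\ell$ and grows by a factor of at most $1+1/r$ per round. It therefore stays below $2^\ell e^\ell<2^{3\ell}$. No edge is doubled more than $3\ell$ times. ∎

**Lemma 6:** For fixed $H$, $D$ and $\theta>0$, the pair $(\tilde c,D)$ is nondegenerate with probability at least $5/6$.

*Proof:* Let $P$ be the convex hull of the vectors $\sum_vM_v$ over all families, and write $d(x)=x\cdot\mathbf 1_D$. At a vertex of $P$, the coordinates are integers in $[0,N]$ and $d$ is an integer in $[0,N(N-1)/2]$. For each of the at most $N^2$ multiples $j$ of $1/2$ in the latter range, let $P_j=P\cap\{d=j\}$. These polytopes do not depend on $\rho$.

A vertex of $P_j$ is a vertex of $P$ or the point where an edge of $P$ crosses $\{d=j\}$. Its coordinates are thus rationals in $[0,N]$ with denominator at most $N^2$. There are at most $N^5$ such numbers.

Fix $j$, an edge $e$, and all of $\rho$ except $\rho_e$. The minimum of $\tilde c$ over a nonempty $P_j$ is a concave function of $\rho_e$ with at most $N^5$ slopes. Two minimizing vertices can differ in coordinate $e$ only at a breakpoint, which $\rho_e$ hits with probability at most $N^5/Q$. Summing over $j$ and $e$, every nonempty $P_j$ has a unique minimizer, except with probability at most $N^9/(2Q)\le1/6$.

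Assume this uniqueness, and let $\Phi$ be the face of $P$ minimizing $\tilde c+\lambda\mathbf 1_D$. Every point of $\Phi\cap\{d=j\}$ minimizes $\tilde c$ over $P_j$, so each such slice has at most one point. If $d$ is constant on $\Phi$, it follows that $\Phi$ is a point. Otherwise the slice at $j=\min_\Phi d+1/2$ meets the relative interior of $\Phi$, so $\Phi$ is a segment on which $d$ is not constant.

The difference of two optimal $v$-matchings is a difference of two points of $\Phi$. All nonzero differences of this kind are therefore parallel and have $d\ne0$. Their entries lie in $\{0,\pm1\}$, so they agree up to sign. ∎

### A. COMPLEXITY OF THE SUBCUBIC ALGORITHM

Each $H_t$ has $O(Nr\log N)$ edges, so Theorem 1 solves it in $O(N^2r\log N)$ operations. Traversing $T_t$ from every vertex finds $D_t$ in $O(N^2)$ operations. Importances have $O(\log N)$ bits. By Lemma 5(b), step (2) costs $O(N^2r^2\log^2N)$ in expectation.

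Step (4) starts from a valid input. For large $\lambda$, an optimal $v$-matching avoids $D$, then minimizes $c$, and then minimizes $\rho$. By Lemma 5(a), the minimum of $c$ is attained inside $H$. Any matching inside $H$ has smaller $\rho$ than any matching with an edge outside $H$. So the $\tilde c$-optimal family of $H$ is optimal for all large $\lambda$.

At $\lambda_0$, a $v$-matching $M$ costs
$$c(M)+\theta\big(N^2Q\,|M\cap D|+\rho(M)\big),\qquad 0<\rho(M)<N^2Q.$$
An optimal one therefore minimizes $c$ and, subject to that, minimizes $|M\cap D|$.

By Lemma 2, we may fix in advance a set $B^*$ of at most $3N/2$ edges that contains a $c$-optimal family of $K_N$. Each matching optimal at $\lambda_0$ has at most $|B^*\cap D|$ tolled edges. Lemma 5(c) gives
$$\mathbb E\,|B^*\cap D|\le\frac{3N}{2}\cdot\frac3r<\frac{5N}{r}.$$
By Markov's inequality, $|B^*\cap D|\le20N/r$ with probability at least $3/4$.

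By Lemma 6 and Theorem 3, each pass through steps (3)–(5) thus succeeds with probability at least $1-\frac14-\frac16>\frac12$. The test in step (5) costs $O(N^2)$ and accepts exactly the optimal families. The expected total is
$$O\Big(N^2r^2\log^2N+\frac{N^3}{r}\log^4N\Big)=O(N^{8/3}\log^4N).$$
With Claim 1, this proves the main result.

**Theorem 4:** For every simple graph with $n$ vertices and arbitrary real edge weights, an MWM can be found in $O(n^{8/3}\log^4n)$ expected operations in the model of Section I-A. The same holds for a maximum weight perfect matching when one exists. The output is always correct, and the expectation is only over the algorithm's random choices.

## V. THE MIN-SUM AUCTION CAN CYCLE

The min-sum auction of [1] runs on a complete bipartite graph of bidders $i$ and objects $j$. It starts from prices $p^0=0$, and iteration $k\ge1$ computes

$$b^k_{ij}=w_{ij}-\max_{l\ne j}\,(w_{il}-p^{k-1}_l),\qquad p^k_j=\max_i b^k_{ij}.\tag{5}$$

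In its most permissive form, it stops as soon as the highest bidders of the objects are all distinct. On the basis of simulations, the authors of [1] conjectured that this always happens when the MWM is unique.

**Theorem 5:** There is an integer instance on $K_{12,12}$ with a unique MWM on which, in every iteration of (5), some bidder is the strictly highest bidder for two objects.

*Proof:* For $a\in\mathbb Z_3$, take four objects $x_a,x'_a,y_a,z_a$. Each object has a bidder called its *owner*, who gives it weight $0$. The owners of $x_a,x'_a,y_a$ give weight $-1$ to both $x_{a+1}$ and $x'_{a+1}$. The owner of $z_a$ gives weight $-1$ to $y_a$. All other weights are $-5$. Giving each object to its owner is the unique MWM.

We may choose the initial prices freely. Subtracting $p^0_j$ from all weights, bids and prices of object $j$ gives a run from zero prices with the same highest bidders and the same MWM.

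At time $k$, an object with index $a$ has *phase* $\phi=a+k\bmod3$. We claim that its price is $k$ plus the following height, and we choose $p^0$ accordingly.

| Object | $\phi=0$ | $\phi=1$ | $\phi=2$ |
|---|---|---|---|
| $x_a,\ x'_a$ | 3 | 0 | 0 |
| $y_a$ | 3 | 0 | 1 |
| $z_a$ | 1 | 3 | 0 |

Assume this at time $k-1$. Heights lie in $[0,3]$, and each bidder has at least two objects of weight at least $-1$. So an edge of weight $-5$ never attains the inner maximum in (5), and a bid along it is below $k$. The remaining bids, minus $k$ and listed by the object's phase at time $k$, are as follows.

- The owners of $x_a,x'_a,y_a$ bid $3,0,0$ on their own objects.
- The owner of $z_a$ bids $1,3,0$ on $z_a$, and $-2,-1,1$ on $y_a$.
- The owners of $x_{a-1},x'_{a-1},y_{a-1}$ bid $\min(h-2,h'-1)$ on $x_a$ and on $x'_a$. Here $h$ is the height of the bidder's own object in phase $\phi-2$, and $h'$ is the height of $x_a$ in phase $\phi-1$. If $\phi=1$ then $h\le1$, and otherwise $h'=0$. So this value is at most $-1$.

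Taking maxima reproduces the table at time $k$. For the index $a$ in phase $2$, the owner of $z_a$ is the strictly highest bidder for both $y_a$ and $z_a$. ∎

## VI. DISCUSSION AND CONCLUSION

When exact beliefs serve as prices, one minimum spanning tree governs the optimality of all vertex-deleted matchings. Under a falling toll the beliefs are concave with small integer slopes, so both the matchings and the tree can be followed cheaply. Sampling then gives a subcubic bound for general graphs that depends on neither the size of the weights nor the optimality gap.

The algorithm is randomized and centralized, and it is not the max-product iteration. It improves on the bound of [8] only when $m$ exceeds about $n^{5/3}\log^4n$. For integer weights with few bits, scaling [11] remains faster.

The exponent $8/3$ balances about $r$ sparse problems, of cost about $n^2r$ each, against one descent of cost about $n^3/r$. We leave open whether the exponent can be lowered to $5/2$, and whether a subcubic bound for general graphs can be reached deterministically.
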